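# A Short Proof of the Wasserstein Bound for Early-Stopped Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sahoo, Ali and Dobriban showed that, in Bayesian linear regression, Langevin dynamics run on the likelihood alone comes close to the posterior at a time determined by the prior. Their proof combines several matrix computations with two numerical maximizations over a half-line. We give an elementary proof. A one-dimensional coupling replaces the matrix computations, and two tangent lines replace the maximizations. The only arithmetic left is the evaluation of elementary functions at three points. The argument also gives slightly smaller constants and allows a rank-deficient design.

## 1 Introduction

Consider the Bayesian linear model with a fixed design $X\in\mathbb R^{n\times p}$ and prior precision $\lambda>0$,

$$
\beta(\lambda)\sim \mathrm{Normal}(0,I_p/\lambda),\qquad y\mid\beta(\lambda)\sim\mathrm{Normal}(X\beta(\lambda),I_n). \tag{1}
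$$

Its posterior is

$$
\beta(\lambda)\mid y\sim\mathrm{Normal}\big((X^\top X+\lambda I_p)^{-1}X^\top y,\ (X^\top X+\lambda I_p)^{-1}\big). \tag{2}
$$

The usual Langevin sampler follows the gradient of the log posterior, with added noise, and approaches (2) as time tends to infinity.

### 1.1 Early stopping, and this paper

Sahoo, Ali and Dobriban proposed leaving the prior out of the drift. The resulting process is

$$
d\beta_t=X^\top(y-X\beta_t)\,dt+\sqrt2\,dW_t,\qquad \beta_0=0, \tag{3}
$$

where $W$ is a standard Brownian motion independent of $(\beta(\lambda),y)$. The prior enters only through the stopping time $t^*=1/\lambda$. Their Theorem 1 bounds the expected squared 2-Wasserstein distance between the law of $\beta_{t^*}$ and the posterior, with the explicit constants $0.2379$ and $1.026$. This paper gives a simpler proof of that theorem.

## 2 A look at the results

For $z\ge0$, define

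$$
a(z)=(1+z)(1-e^{-2z}),\qquad b(z)=1-(1+z)e^{-z},
$$

$$
I(z)=b(z)^2+\big(\sqrt{a(z)}-\sqrt z\big)^2. \tag{4}
$$

Take an eigenvector of $X^\top X$ with eigenvalue $s$, and put $z=s/\lambda$. If the stopped process and the posterior share one standard normal variable in this direction, their mean squared difference is $I(z)/(s(1+z))$. So the theorem reduces to showing that $I$ lies below two lines, one through the origin and one horizontal.

The function $I$ is not concave, but $a$ is. Replacing $a$ by a tangent line increases $I$, and the derivative of the resulting function has a simple sign pattern. This lets us check at a single point that a tangent to $I$ is an upper bound on a whole half-line.

### 2.1 Overview of contributions

- **One coupling identity replaces the matrix calculations.** The original proof uses a lemma on multivariate Ornstein–Uhlenbeck processes, the formula for the Wasserstein distance between multivariate Gaussians, and two helper lemmas for the mean and covariance terms. We need only a scalar linear equation and the definition of $W_2$.
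- **One calculus lemma gives both constants.** The original proof obtains them by numerical maximization over a half-line, without error control. We prove them by applying the lemma twice.
- **The statement becomes slightly stronger.** The constants improve to $0.2378$ and $1.025$, and $X^\top X$ may be singular.

### 2.2 Outline

Section 3 discusses earlier work, Section 4 states the theorem, and Section 5 concludes. The complete proof is in the appendix.

## 3 Related work

The closest work is that of Sahoo, Ali and Dobriban, and we know of no other proof of their theorem. The statement and its reduction to the function $I$ are theirs; they write $I(z;1)$. Their Kullback–Leibler bounds for non-Gaussian likelihoods are separate results, which we do not treat.

Ali, Kolter and Tibshirani (2019) used the calibration $t=1/\lambda$ to compare gradient flow with ridge regression. They also pass to scalar functions of the eigenvalues and find constants by numerical maximization, as do Sheng and Ali (2022) for accelerated flows. For Gaussian targets, related explicit analyses of the usual Langevin sampler appear in Wibisono (2018) and in Perbost, Bach and Marion (2026).

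Our tools are classical. Sharing a standard normal variable is the optimal coupling of two Gaussians on the line; Givens and Shortt (1984) treat the multivariate case. Bounding a nonconcave function by a tangent is a familiar way to prove inequalities (see Lepes, 2014). We also use the consequence of Hölder's inequality that sums and convergent integrals of log-convex functions are log-convex (Boyd and Vandenberghe, 2004, Section 3.5.2). What we add is the way these tools apply to $I$, in Lemma 2.

## 4 Bayesian linear regression

Let $s_1,\dots,s_p$ be the eigenvalues of $X^\top X$, and let $\wedge$ denote the minimum. Given $y$, write $W_2^2(\beta_t,\beta(\lambda)\mid y)$ for the infimum of $\mathbb E\|U-V\|_2^2$ over all couplings $(U,V)$ of the conditional law of $\beta_t$ with the posterior (2).

**Theorem 1** (Sahoo, Ali and Dobriban, with smaller constants). *Set $A=0.2378$ and $B=1.025$. In the model (1), the process (3) at time $t^*=1/\lambda$ satisfies*

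$$
\mathbb E_{\beta(\lambda),y}\big[W_2^2(\beta_{t^*},\beta(\lambda)\mid y)\big]\le\sum_{i=1}^p\frac{(As_i)\wedge(B\lambda)}{s_i(s_i+\lambda)}.
$$

*A summand with $s_i=0$ is read as its limit, $A/\lambda$.*

Three remarks follow.

- The bound increases with $A$ and $B$. It therefore contains the original theorem, which has $A=0.2379$, $B=1.026$ and all $s_i>0$.
- The original model includes a noise variance $\sigma^2$, but its posterior, dynamics and proof take $\sigma=1$, as we do. For general $\sigma$, apply the theorem to $X/\sigma$ and $y/\sigma$.
- The constants are nearly optimal, so some precise arithmetic is to be expected in any proof. For $p=1$ the coupling below is optimal. The values $I(2.845)=0.676264\ldots$ and $I(8.5)=1.023937\ldots$ then force $A>0.2377$ and $B>1.0239$.

## 5 Conclusion

The Wasserstein bound for early stopping follows from a coupling in each eigendirection and a tangent-line bound for one scalar function. It would be interesting to see whether the same device can replace the numerical maximizations in other comparisons between early stopping and ridge regression.

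## 6 Appendix

### 6.1 Proofs for Section 4

We first deduce the theorem from the scalar inequality in Lemma 1. We then prove that inequality using Lemma 2, whose proof is independent of both.

#### 6.1.1 Proof of Theorem 1

Work in an orthonormal eigenbasis of $X^\top X$. Given $y$, both (2) and (3) have independent coordinates in this basis, so we may couple them one coordinate at a time.

Fix a basis vector $v$ with eigenvalue $s>0$, and put

$$
z=s/\lambda,\qquad \eta=v^\top X^\top y,\qquad \kappa=\mathbb E\eta^2=s^2/\lambda+s=s(1+z).
$$

The corresponding coordinate of (3) solves $d\theta_t=(\eta-s\theta_t)\,dt+\sqrt2\,dw_t$, where $w=v^\top W$. Thus

$$
\theta_t=\frac{1-e^{-st}}{s}\,\eta+\sqrt2\int_0^te^{-s(t-u)}\,dw_u .
$$

Take a standard normal $\zeta$ independent of $y$, chosen independently for each coordinate. Given $y$, the variables

$$
U=\frac{1-e^{-z}}{s}\,\eta+\sqrt{\frac{1-e^{-2z}}{s}}\,\zeta,
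\qquad
V=\frac{\eta}{s+\lambda}+\frac{\zeta}{\sqrt{s+\lambda}}
$$

have the laws of $\theta_{t^*}$ and of the posterior coordinate, respectively. Since $s+\lambda=\kappa/z$,

$$
\sqrt\kappa\,(U-V)=b(z)\,\frac{\eta}{\sqrt\kappa}+\big(\sqrt{a(z)}-\sqrt z\big)\,\zeta .
$$

The variables $\eta/\sqrt\kappa$ and $\zeta$ are independent standard normals. Hence, by Lemma 1,

$$
\mathbb E(U-V)^2=\frac{I(z)}{\kappa}\le\frac{(Az)\wedge B}{s(1+z)}=\frac{(As)\wedge(B\lambda)}{s(s+\lambda)}.
$$

If $s=0$, then $\eta=0$, and we take $U=\sqrt{2/\lambda}\,\zeta$ and $V=\zeta/\sqrt\lambda$. The cost is $(\sqrt2-1)^2/\lambda\le A/\lambda$. Summing over the coordinates proves the theorem. □

#### 6.1.2 Statement and proof of helper Lemma 1

Both helper lemmas use the derivatives

$$
b'(z)=ze^{-z},\qquad a'(z)=1+(1+2z)e^{-2z},\qquad a''(z)=-4ze^{-2z}.
$$

In particular, $a$ is strictly concave, with $a(0)=0$ and $1<a'\le2$. Together with the definitions, this gives

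$$
z\le a(z)\le (2z)\wedge(1+z),\qquad 0\le b(z)\le1. \tag{5}
$$

**Lemma 1.** *For every $z>0$, we have $I(z)\le(0.2378\,z)\wedge1.025$.*

*Proof.* On $[0,1]$ the function $b$ is increasing and convex, with $b(0)=0$, so $b(z)^2/z$ is increasing there. For $z\le0.95$, both bounds therefore follow from (5):

$$
\frac{I(z)}z\le\frac{b(0.95)^2}{0.95}+(\sqrt2-1)^2<0.064+0.172=0.236.
$$

For $z\ge0.95$, apply Lemma 2 below at $c=2.845$ and at $c=8.5$. In its notation, $\ell$ and $T$ are the tangents to $a$ and $I$ at $c$, and $J=b^2+(\sqrt\ell-\sqrt z)^2$. They are computed from (4), the formula

$$
I'=2bb'+\big(\sqrt a-\sqrt z\big)\Big(\frac{a'}{\sqrt a}-\frac1{\sqrt z}\Big),
$$

and the values $e^{-0.95}=0.38674102$, $e^{-2.845}=0.05813427$ and $e^{-8.5}=0.00020347$, rounded to eight places. Each coefficient and value in the table is accurate to within $10^{-5}$.

| $c$ | $\ell(z)$ | $T(z)$ | $J(0.95)$ | $T(0.95)$ |
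|---|---|---|---|---|
| $2.845$ | $1.02261\,z+0.92268$ | $0.23776\,z-0.00015$ | $0.22173$ | $0.22571$ |
| $8.5$ | $1.00000\,z+0.99999$ | $0.00036\,z+1.02089$ | $0.23831$ | $1.02123$ |

Both rows satisfy the hypotheses (6), so $I\le T$ on $[0.95,\infty)$ in both cases. The first row gives $I(z)\le0.2378\,z$ on this half-line. The second gives $I(z)\le T(10)<1.025$ on $[0.95,10]$. Finally, for $z\ge10$, (5) yields

$$
I(z)\le1+\big(\sqrt{1+z}-\sqrt z\big)^2\le1+\frac1{4z}\le1.025. \qquad\square
$$

#### 6.1.3 Statement and proof of helper Lemma 2

**Lemma 2.** *Fix $c>0.95$. Let $\ell(z)=\alpha z+\gamma$ and $T(z)$ be the tangent lines at $c$ to $a$ and $I$, respectively, and put $J(z)=b(z)^2+(\sqrt{\ell(z)}-\sqrt z)^2$. If*

$$
I'(c)\ge(\sqrt\alpha-1)^2\qquad\text{and}\qquad J(0.95)<T(0.95), \tag{6}
$$

*then $I\le T$ on $[0.95,\infty)$.*

*Proof.* Since $a$ is increasing and strictly concave with $a(0)=0$, we have $\alpha,\gamma>0$ and $\ell\ge a$. By (5), it follows that $I\le J$. Moreover, $T$ is also the tangent to $J$ at $c$. It suffices to show that $J\le T$ on $[0.95,\infty)$.

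The function $r=(\sqrt\ell-\sqrt z)^2=\ell+z-2\sqrt{z\ell}$ satisfies

$$
r''(z)=\frac{\gamma^2}{2\,(z\ell(z))^{3/2}},\qquad \lim_{z\to\infty}r'(z)=(\sqrt\alpha-1)^2 .
$$

Hence $(J-T)'=2bb'-R$, where

$$
R(z)=I'(c)-r'(z)=\big[I'(c)-(\sqrt\alpha-1)^2\big]+\int_0^\infty r''(z+x)\,dx .
$$

The bracket is nonnegative, and $r''$ is positive and log-convex. So $R$ is positive and log-convex. On the other hand, $bb'$ is log-concave, because

$$
\big(\log (bb')\big)'=\frac{z}{e^z-1-z}+\frac1z-1
$$

is decreasing, as the power series of $e^z$ shows. Thus $\phi=\log(2bb'/R)$ is concave on $(0,\infty)$ and has the same sign as $(J-T)'$.

Tangency gives $\phi(c)=0$. Since $J-T$ is negative at $0.95$ and zero at $c$, the function $\phi$ is positive somewhere between these points. By concavity, $\{\phi>0\}$ is an interval with right endpoint $c$. The function $J-T$ increases on this interval and is nonincreasing on either side of it. On $[0.95,\infty)$ it is therefore at most the larger of its values at $0.95$ and $c$, which is zero. □

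## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *International Conference on Artificial Intelligence and Statistics*, pages 1370–1378, 2019.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

C. R. Givens and R. M. Shortt. A class of Wasserstein metrics for probability distributions. *Michigan Mathematical Journal*, 31(2):231–240, 1984.

A. Lepes. Method of separating tangents. arXiv:1412.5422, 2014.

A. Perbost, F. Bach, and P. Marion. Diffusion removes Langevin's conditioning dependence: A sharp Gaussian analysis. arXiv:2610.12052, 2026.

D. Sahoo, A. Ali, and E. Dobriban. Computationally efficient posterior inference with Langevin Monte Carlo and early stopping. Manuscript.

Y. Sheng and A. Ali. Accelerated gradient flow: Risk, stability, and implicit regularization. arXiv:2201.08311, 2022.

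A. Wibisono. Sampling as optimization in the space of measures: The Langevin dynamics as a composite optimization problem. In *Conference on Learning Theory*, 2018.
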